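\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}

\title{Sequential fixed-size confidence sets for GEE: coverage without design stability and asymptotically optimal subject selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Chang gave a sequential procedure for generalized estimating equations (GEE) that selects variables and returns a confidence ellipsoid of diameter $2d$. Their theorem assumes that the adaptive design stabilizes. We improve it in two ways, for bounded covariates, a smooth one-to-one mean function and errors with more than two moments. First, we give a randomized procedure whose coverage as $d\to0$ is at least $1-\alpha$ under every recruitment rule that meets the Lai--Wei eigenvalue condition. If both matrices of the sandwich formula converge after normalization to positive definite limits, which may be random and may be approached at any rate, its sample-size constant is at most theirs. It can be smaller by an arbitrarily large factor. Second, when covariate values can be requested repeatedly from a candidate set, we find the least possible limit of $d^2N$, where $N$ is the sample size. This limit is attained without knowledge of the within-subject covariance. Under sparsity and eigenvalue conditions it is attained even with $\exp\{o(d^{-2})\}$ variables. For Gaussian errors and almost every parameter, no valid procedure has a smaller limit.
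\end{abstract}

\noindent\emph{Keywords:} Adaptive design; Distance optimality; Generalized estimating equations; Stopping time; Variable selection.

\section{Introduction}

In a longitudinal study each subject supplies several correlated responses, and generalized estimating equations \citep{LZ} are the usual way to fit their means. When responses are costly, one would like to recruit informative subjects, discard irrelevant variables, and stop as soon as the remaining coefficients are known to a prescribed accuracy. These choices depend on earlier responses, and the final confidence statement has to allow for that.

\citet{CWC} combined the three tasks, building on the fixed-width theory of \citet{CR} and the shrinkage estimate of \citet{WC}. Their main result, Theorem~2, concerns a stopping time $N$ and an ellipsoid $R_N$ of diameter $2d$. It states that, as $d\to0$,
\begin{equation}\label{eq:old}
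d^2\rho(N)\to a^2\nu\ \text{ almost surely},\qquad \pr(\beta_0\in R_N)\to1-\alpha,
\end{equation}
and that the number of selected variables tends to the true number $p_0$, almost surely and in mean. Here $a^2$ is the $(1-\alpha)$-quantile of $\chi^2_{p_0}$. The inverse sandwich matrix is assumed to behave like $\rho(n)\Sigma$ for a nonrandom $\Sigma$, and $\nu=\lambda_{\max}\{(\Sigma^{-1})_{SS}\}$, where $S$ indexes the effective variables.

This result leaves two questions. Its stability conditions, (C5) and (C6), can fail when recruitment depends on the responses, so one may ask whether coverage can be guaranteed without them. One may also ask how far $a^2\nu$ is from the best possible constant.

Work on the first question has concentrated on fixed sample sizes. For linear regression, \citet{Kh} and \citet{Ying} obtain asymptotic normality under unstable designs, at a logarithmic cost in variance. Some cost is unavoidable in the worst case \citep{Kh,Lat}. \citet{Shen} weaken stability to a condition in one direction, and \citet{Lei} allow a random limiting variance. The closest result is that of \citet[Appendix D.4]{RM}. Given a known bound on the noise, their linear regression ellipsoids are valid in finite samples for all bounded predictable designs. They are efficient when the design converges to a nonrandom limit at a polynomial rate.

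Our Theorem~\ref{thm:main} has asymptotic coverage only, but it covers nonlinear GEE with stopping and variable selection, and it uses no known noise bound. Coverage requires neither (C5) nor (C6). Efficiency requires convergence of the design, with no rate and with a limit that may be random. The constant $a^2\nu$ is replaced by one that is strictly smaller except in an isotropic case.

On the second question, adaptive designs are known to attain classical optimality criteria in parametric models of fixed dimension \citep{CM,FGS}. \citet{LiZ} also treat early stopping and prove risk optimality. We minimize the sample size itself, over recruitment rules, stopping rules and confidence sets together. Theorem~\ref{thm:design} attains a constant $q^*$ when candidates can be replicated, the covariance function is unknown, and a fixed number of effective variables lies among exponentially many. Theorem~\ref{thm:lower} shows that, for Gaussian errors and almost every parameter, $q^*$ cannot be reduced.

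Section~2 describes the procedures and states the theorems. Section~3 compares the constants in examples, and Section~4 discusses limitations. All proofs are in the Appendix.

\section{Methodology}

\subsection{Model}

Subject $i$ has response $y_i\in\R^m$ and an $m\times p$ covariate matrix $X_i$. For a filtration $\{\F_i\}$, assume that $X_i$ is $\F_{i-1}$-measurable, that $y_i$ is $\F_i$-measurable, and that
\[
y_i=h(X_i\beta_0)+e_i,\qquad E(e_i\mid\F_{i-1})=0 .
\]
Let $S=\{j:\beta_{0j}\ne0\}$ and $p_0=|S|\ge1$. Subscripts such as $S$ select coordinates, rows or columns. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\preceq$ for the Loewner order and $s_{\min}$ for the least singular value.

Let $A$ be the Jacobian of $h$ and let $V$ be a working covariance function. With $A$ and $V$ evaluated at $X_i\beta$, and $e_i(\beta)=y_i-h(X_i\beta)$, put
\[
H_n(\beta)=\sum_{i\le n}X_i\T A\T V^{-1}AX_i,\qquad
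M_n(\beta)=\sum_{i\le n}X_i\T A\T V^{-1}e_i(\beta)e_i(\beta)\T V^{-1}AX_i .
\]
We omit the argument when it is $\beta_0$. Let $G_n=\sum_{i\le n}X_i\T X_i$, $t_n=\tr G_n$ and $\lambda_n=\lambda_{\min}(G_n)$. Our conditions are the following.
\begin{itemize}
\item[(A1)] The map $h:\R^m\to\R^m$ is one-to-one and twice continuously differentiable, $A$ is nonsingular, and $V$ is continuous and positive definite.
\item[(A2)] Almost surely, $\sup_i\|X_i\|<\infty$ and $\sup_iE(\|e_i\|^r\mid\F_{i-1})<\infty$, for some $r>2$. Without loss of generality $r\le4$.
\item[(A3)] Almost surely, $\lambda_n/\log(e+t_n)\to\infty$.
\end{itemize}
Conditions (C1), (C2) and (C4) of \citet{CWC} imply (A1)--(A3). Their (C2) requires $\lambda_n$ to outgrow $(t_n\log t_n)^{1/2}$, whereas (A3) is the consistency condition of \citet{LW}.

Call the design \emph{balanced} if $\liminf\lambda_n/t_n>0$ and $\liminf\lambda_{\min}(M_n)/t_n>0$ almost surely. Call it \emph{stable} if, for some $\rho(n)\to\infty$,
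\[
H_n/\rho(n)\to H,\qquad M_n/\rho(n)\to M\qquad\text{almost surely},
\]
where $H$ and $M$ are positive definite and may be random. In that case put $\Sigma=HM^{-1}H$. Since $H_n$ and $G_n$ are bounded by multiples of each other, a stable design is balanced.

\begin{remark}\label{rem:C6}
Condition (C6) says that $M_n^{-1/2}H_n/\rho(n)^{1/2}\to\Sigma^{1/2}$. Under (C1)--(C6) the design is balanced. It is stable, with the same $\Sigma$, if in addition $H_n/\rho(n)$ converges, which is automatic when the working covariance is correct.
\end{remark}

Sample sizes will be expressed through one function. For a positive definite $F$ and a standard normal vector $Z$, let
\[
q(F)=\text{the $(1-\alpha)$-quantile of }Z\T F^{-1}Z ,
\]
and put $q(F)=\infty$ for singular $F$. Then $q(tF)=q(F)/t$. This is the calibration of spherical regions used by \citet{Gl}.

\subsection{Pilot estimate and adaptive shrinkage}

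We first need a rough estimate with an observable error bound. We use penalized pairwise tests, in the manner of \citet{AC} and \citet{BBS}, with the influence function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ of \citet{Cat}.

Fix an integer $\omega\ge2$ and a bound $s\ge p_0$. Let $\mathcal B$ be the set of rational vectors in $\R^p$ with at most $s$ nonzero entries. For $b\in\mathcal B$, let $k\ge1$ be the largest absolute value of a numerator or denominator of its entries in lowest terms, and put $\operatorname{pen}(b)=s\log(3pk^2)+\log(2k^2)$. At most $(3pk^2)^s$ vectors have a given $k$, so $\sum_be^{-\operatorname{pen}(b)}\le1$. For $b,b'\in\mathcal B$, write $\Delta_i=h(X_ib')-h(X_ib)$ and
\[
u_i(b,b')=\frac{[y_i-\{h(X_ib)+h(X_ib')\}/2]\T\Delta_i}{1+\|\Delta_i\|^2},\qquad
T_n(b,b')=\sum_{i\le n}\psi\{u_i(b,b')/\omega\}.
\]
The pilot $\tilde\beta_n$ is the first element of $\mathcal B$, in a fixed enumeration, that comes within $1$ of the infimum of the finite, nonnegative criterion
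\[
\operatorname{crit}_n(b)=\operatorname{pen}(b)+\sup_{b'\in\mathcal B}\{T_n(b,b')-\operatorname{pen}(b')\}.
\]
Let $\lambda_{n,s}$ be the minimum of $u\T G_nu$ over unit vectors with at most $2s$ nonzero entries, and put
\[
\ell_n=\log\{p(e+t_n)\},\qquad \varepsilon_n^2=\omega^3\ell_n/\lambda_{n,s}.
\]

\begin{lemma}\label{lem:pilot}
Assume (A1). Suppose that the entries of $\beta_0$ and of all $X_i$, and all $E(\|e_i\|^2\mid\F_{i-1})$, are bounded in absolute value by a constant $K$. There is $\omega_0$, depending only on $K,s,m$ and $h$, such that for $\omega\ge\omega_0$,
\[
\pr\bigl(\|\tilde\beta_n-\beta_0\|\le\varepsilon_n\text{ for every $n$ with }\varepsilon_n\le1\bigr)\ge1-e^{-\omega}.
\]
\end{lemma}

\subsection{Sequential estimate under arbitrary recruitment}

Here $p$ is fixed, $s=p$, and the recruitment rule need not be known. Let $d<1/e$ and $\theta=d\log(1/d)$. Choose integers $\omega=\omega(d)\to\infty$ with $\omega=O\{\log\log(1/d)\}$.

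The pilot sample sets a variance budget, which later observations use up through their squared residuals. A rough confidence set is held in reserve. This scheme is close to that of \citet{RM}, and to the variance spending of \citet{Fi}. A margin in the budget that is chosen in advance would require a rate of convergence for the design. Step~3 avoids this by lowering the weights when the budget runs short. The decreasing weights have a form considered by \citet{Ying}.

\medskip\noindent\emph{Step 1: selection.}
Let $\tau=\inf\{n:\varepsilon_n\le\theta\}$, $\tilde\beta=\tilde\beta_\tau$, $\hat S=\{j:|\tilde\beta_j|>\theta\}$ and $\hat p_0=|\hat S|$. With $\hat H=H_\tau(\tilde\beta)$ and $\hat M=M_\tau(\tilde\beta)$, put
\[
\hat\Sigma=(\hat H\hat M^{-1}\hat H)_{\hat S\hat S},\qquad
\Omega=\frac{d^2\hat\Sigma^{-1}}{q(\hat\Sigma)},\qquad
\mu=\lambda_{\min}(\Omega),\qquad
P=\Omega\hat H_{\hat S\cdot}\hat M^{-1}.
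\]
The budget $\Omega$ satisfies $\pr(\|\Omega^{1/2}Z\|\le d\mid\Omega)=1-\alpha$. The matrix $P$ combines all $p$ equations with the optimal weights of \citet{Han}. Continue to Step~2 if $\hat S$ is nonempty, these matrices exist, $\|P\|\le\omega d^2$ and $\mu\ge d^2/\omega$. Otherwise set $N_1=\infty$ and go to Step~4.

\medskip\noindent\emph{Step 2: efficient weights.}
For $i>\tau$, let $A_i$ and $V_i$ be the values of $A$ and $V$ at $X_i\tilde\beta$, and put
\[
U_i=A_iX_{i,\hat S},\qquad \hat e_i=e_i(\tilde\beta),\qquad z_i=\hat e_i+A_iX_i\tilde\beta .
\]
Given $\hat p_0\times m$ weights $W_i$, we track
\begin{align*}
J_n&=\sum_{\tau<i\le n}W_iU_i,&g_n&=1-s_{\min}(J_n),\\
Q_n&=\Omega^{-1/2}\sum_{\tau<i\le n}W_i\hat e_i\hat e_i\T W_i\T\,\Omega^{-1/2},&\delta_n&=1-\lambda_{\max}(Q_n).
\end{align*}
Thus $g_n$ is the precision still lacking and $\delta_n$ is the budget still available. Use $W_i=PX_i\T A_i\T V_i^{-1}$ up to and including the time
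\[
\sigma=\inf\{n>\tau:\ g_n\le0\ \text{ or }\ \delta_n\le g_n/2\}.
\]

\noindent\emph{Step 3: decreasing weights.}
If $g_\sigma>0$, write $J_\sigma=O(J_\sigma\T J_\sigma)^{1/2}$ with $O$ orthogonal, and let $\gamma=g_\sigma/2+1/\omega$. For $i>\sigma$ use
\[
W_i=\kappa_iOU_i\T,\qquad \kappa_i=\frac{\gamma}{\gamma/\mu+w_{i-1}},\qquad w_n=\sum_{\sigma<i\le n}\|U_i\T\hat e_i\|^2 .
\]
In either case, let $N_1$ be the first $n>\tau$ with $g_n\le0$, provided that $t_n\le\omega d^{-2}$ at that time. Otherwise $N_1=\infty$.

\medskip\noindent\emph{Step 4: the confidence set.}
Let $N_2=\inf\{n:\varepsilon_n\le d\}$, and stop at $N=\min(N_1,N_2)$. If $N_1$ is finite, then $N=N_1$, because $t_{N_2}\ge\omega^3d^{-2}$. In that case draw an independent standard normal vector $Z$ and report
\[
R_N=\Bigl\{\beta:\ \beta_j=0\ (j\notin\hat S),\quad
\Bigl\|\sum_{\tau<i\le N}W_i(z_i-U_i\beta_{\hat S})+\Omega^{1/2}(I-Q_N)_+^{1/2}Z\Bigr\|\le d\Bigr\},
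\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. If $N_1=\infty$, report the set of $\beta$ that vanish off $\hat S$ and satisfy $\|(\beta-\tilde\beta_N)_{\hat S}\|\le d$. Since $s_{\min}(J_{N_1})\ge1$, in both cases $R_N$ is an ellipsoid of diameter at most $2d$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then $N<\infty$ almost surely, and the following hold as $d\to0$.
\begin{itemize}
\item[(i)] If the design is stable, then $d^2\rho(N)\to q(\Sigma_{SS})$ almost surely. Moreover $q(\Sigma_{SS})\le a^2\nu$, with equality only if $\Sigma_{SS}$ is a multiple of the identity and $\Sigma_{SS^c}=0$.
\item[(ii)] For every design, $\liminf\pr(\beta_0\in R_N)\ge1-\alpha$. If the design is balanced, then $\pr(\beta_0\in R_N)\to1-\alpha$, and $\limsup d^2t_N<\infty$ almost surely.
\item[(iii)] Almost surely, $\hat S=S$ for all small $d$.
\item[(iv)] $E(\hat p_0)\to p_0$.
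\end{itemize}
The coverage bound is also uniform, without (A3). For fixed $K$ and $r>2$,
\begin{equation}\label{eq:unif}
\limsup_{d\to0}\ \sup\ \pr(N<\infty,\ \beta_0\notin R_N)\le\alpha ,
\end{equation}
where the supremum is over all laws for which $\|\beta_0\|$, all $\|X_i\|$ and all $E(\|e_i\|^r\mid\F_{i-1})$ are at most $K$, and $\min_{j\in S}|\beta_{0j}|>2d\log(1/d)$.
\end{theorem}

\subsection{Optimal subject selection}

Now the statistician chooses the subjects, and $p$ may depend on $d$. We keep (A1) and assume the following, with fixed $K$ and $r\in(2,4]$.
\begin{itemize}
\item[(B1)] There is a known set $\X$ of $m\times p$ matrices with entries in $[-K,K]$. Any $X\in\X$ may be requested any number of times. Given the past, the new subject's error has mean zero, covariance $V_0(X)$ and $r$th absolute moment at most $K$.
\item[(B2)] The set $S$ and the vector $\beta_{0S}$ are fixed, a fixed bound $s\ge p_0$ is known, and $d^2\log p\to0$. A known distribution $\xi_0$ on $\X$ satisfies $\int\|Xu\|^2\,d\xi_0\ge\|u\|^2/K$ whenever $u$ has at most $2s$ nonzero entries.
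\item[(B3)] For a known, fixed, finite index set $S_1$, the set $\mathcal Y=\{X_{S\cup S_1}:X\in\X\}$ is compact and does not depend on $d$. The unknown $V_0(X)$ is a fixed, continuous, positive definite function of $X_{S\cup S_1}$.
\end{itemize}
For fixed $p$, one may take $s=p$ and $S_1=\{1,\dots,p\}$. For a probability measure $\xi$ on $\mathcal Y$, define
\[
F(\xi)=\int X_S\T A(X\beta_0)\T V_0(X)^{-1}A(X\beta_0)X_S\,d\xi,\qquad q^*=\min_\xi q\{F(\xi)\}.
\]
The matrices $F(\xi)$ form a compact convex set containing a nonsingular matrix, so the minimum is finite and attained. This is a form of the distance criterion of \citet{Si}; see also \citet{LLZ}. It replaces the D-criterion of \citet{CWC}.

Put $n_1=\lceil d^{-3/2}+d^{-1}(\log p)^{1/2}\rceil$, so that $n_1=o(d^{-2})$ and $\log p=o(n_1)$. Take $\omega$ as before, growing so slowly that $\omega^3\log(pn_1)/n_1\to0$. The procedure has three stages.
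\begin{itemize}
\item[(a)] Recruit $n_1$ subjects independently from $\xi_0$, and let $\hat S=\{j:|\tilde\beta_{n_1,j}|>\varepsilon_{n_1}\}$. Recompute the pilot from the same subjects using only the columns in $\hat S$, and call it $\check\beta$.
\item[(b)] Choose $\omega$ candidates whose covering radius for $\X$, measured in the columns $\hat S\cup S_1$, is within $1/\omega$ of the least possible. Recruit $\lceil1/d\rceil$ subjects at each. Estimate $V_0$ there by the average outer product $\hat V$ of the residuals at $\check\beta$.
\item[(c)] Define $\hat F(\xi)$ using $\hat S$, $\check\beta$ and $\hat V$. Let $\hat\xi$ minimize $q\{\hat F(\xi)\}$ over designs on these candidates, with minimum $\hat q$. Recruit $\lceil\hat q\,\hat\xi(X)/d^2\rceil$ subjects at each candidate $X$. Using only these subjects, and the covariances $\hat V$, take one Fisher scoring step from $\check\beta$ to obtain $\hat\beta$.
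\end{itemize}
Let $R_N$ be the ball of radius $d$ about $\hat\beta$ in the coordinates $\hat S$, with zeros elsewhere. If $\hat S$ is empty, some $\hat V$ is singular, or $\hat q>\omega$, stop at that point and report $\{0\}$. The sample size $N$ counts all stages.

\begin{theorem}\label{thm:design}
Under (A1) and (B1)--(B3), as $d\to0$,
\[
E|d^2N-q^*|\to0,\qquad \pr(\beta_0\in R_N)\to1-\alpha,\qquad \pr(\hat S=S)\to1,\qquad E|\hat S|\to p_0 .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:design} cannot be extended to $d^2\log p\to\infty$ for all positions of the effective variables. Take the linear model with $m=1$, standard normal errors and $\X=\{-1,1\}^p$. Suppose that $2d<\sqrt2$ and that coverage is at least $c>0$ at each coordinate vector. The $p$ events of stopping and covering these vectors are disjoint. One of them, say the $j$th, has probability at most $1/p$ under $\beta=0$. The Kullback--Leibler divergence of the stopped experiments is $E_jN/2$. The data-processing inequality therefore gives $E_jN\ge2c\log p-2\log2$.
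\end{remark}

\subsection{A lower bound}

Let $p$ be fixed, assume (A1) and (B1)--(B3), and let the errors be $N\{0,V_0(X)\}$. Suppose that $S$ and $V_0$ are known. Write $\beta$ for the effective coefficients, and let $\Theta\subset\R^{p_0}$ be open. A \emph{procedure} specifies, for each $d$, a recruitment rule, a stopping time $N$ and a set $R$ of diameter at most $2d$. It may be randomized. Let $f$ be the $\chi^2_{p_0}$ density.

\begin{theorem}\label{thm:lower}
Suppose that $\liminf_{d\to0}\pr_\beta(N<\infty,\ \beta\in R)\ge1-\alpha$ for every $\beta\in\Theta$. Then the following hold for almost every $\beta\in\Theta$.
\begin{itemize}
\item[(i)] If $d^2N$ tends in probability to a constant, that constant is at least $q^*(\beta)$.
\item[(ii)] Suppose that $V=V_0$ is a constant matrix, and that the recruitment rule does not depend on $d$ and is stable under $\beta$ with nonrandom limits. If $d^2\rho(N)$ tends in probability to a constant, that constant is at least $q(\Sigma_{SS})$.
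\item[(iii)] If $a^2f(a^2)\le\frac12-\alpha$, then $\limsup_{d\to0}d^2E_\beta N\ge q^*(\beta)$.
\end{itemize}
\end{theorem}

Thus neither the constant in Theorem~\ref{thm:main} nor the one in Theorem~\ref{thm:design} can be reduced in general. The condition in (iii) holds, for example, when $\alpha=0.05$ and $p_0\le25$. It rules out a gain in mean sample size from occasionally stopping early and giving up coverage.

\section{Numerical Examples}

The comparisons below are calculations of limits. No simulations are reported.

\subsection*{A correlated ineffective variable}
Let $p=2$ and $S=\{1\}$, and let $\Sigma$ have unit diagonal and off-diagonal entry $\varrho$. Then $a^2\nu=a^2/(1-\varrho^2)$, while $q(\Sigma_{SS})=a^2$. The ratio is $5.26$ at $\varrho=0.9$ and is unbounded as $\varrho\to1$.

\subsection*{A coefficient that is hard to estimate}
Take $m=1$, the identity link, unit variances and $p_0=p\ge2$. The candidates are the coordinate vectors, with the first multiplied by a small $\epsilon$. Let $a_1^2$ be the $(1-\alpha)$-quantile of $\chi_1^2$.

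The D-optimal design is uniform. Under it, $a^2\nu=pa^2/\epsilon^2$, and $q(\Sigma)\sim pa_1^2/\epsilon^2$ as $\epsilon\to0$. Every design has $q\ge a_1^2/\epsilon^2$. Putting weight $1-\epsilon$ on the first candidate and dividing the rest equally shows that $q^*\sim a_1^2/\epsilon^2$. At $\alpha=0.05$, the limiting ratios of sample sizes are as follows.
\begin{center}
\begin{tabular}{lrrr}
\hline
&$p=2$&$p=4$&$p=10$\\\hline
\eqref{eq:old} relative to Theorem~\ref{thm:main}&1.56&2.47&4.77\\
\eqref{eq:old} relative to Theorem~\ref{thm:design}&3.12&9.88&47.7\\\hline
\end{tabular}
\end{center}

\subsection*{An unstable design}
Draw every tenth subject independently from a bounded population with $E(X\T X)$ nonsingular, and choose the others by any rule. Assume (A1), (A2) and conditional error covariances bounded below by a positive multiple of $I$. The design is then balanced, although it need not converge. By Theorem~\ref{thm:main}, coverage tends to $1-\alpha$ and $N=O(d^{-2})$ almost surely, with no logarithmic factor.

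\section{Discussion}

In this problem, stability of the design can be dropped as a condition for coverage at no first-order cost on stable designs. When candidates can be replicated, the best sample-size constant is given by distance optimality.

Several restrictions remain. Under a misspecified working covariance, (C6) allows $H_n/\rho(n)$ and $M_n/\rho(n)$ to oscillate in a way that cancels in the sandwich. For such designs we prove exact asymptotic coverage, consistent selection and $t_N=O(d^{-2})$, but no sharp constant. For unbalanced designs our only bound is $N\le N_2$, which contains a logarithmic factor. Uniform coverage requires a lower bound on the nonzero coefficients, as is expected of small confidence sets based on sparse estimates \citep{Po}. Theorem~\ref{thm:design} does not cover a finite pool that may be exhausted. Finally, the pilot was chosen for generality rather than ease of computation, and we make no claim about coverage at a fixed $d$.

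\appendix
\section*{Appendix}
\subsection*{Technical details}

Positive constants $c$ and $C$ may change from line to line. In almost sure arguments they may depend on the sample path. We use three standard martingale results.
\begin{itemize}
\item For martingale differences and $1\le k\le2$, $E|\sum Y_i|^k\le2\sum E|Y_i|^k$ \citep{vBE}.
\item The sum of a martingale difference array tends to $N(0,I)$ if, in probability, its conditional covariances have sum tending to $I$ and its conditional $r$th absolute moments have sum tending to $0$ \citep[Corollary 3.1]{HH}.
\item If martingale differences satisfy $E(\|Y_i\|^{r/2}\mid\F_{i-1})\le C\|X_i\|^2$ and $t_n\to\infty$, then $\sum_{i\le n}Y_i=o(t_n)$ almost surely. This follows from \citet[Theorem 2.18]{HH}, since $\sum\|X_i\|^2/(1+t_i)^{r/2}<\infty$.
\end{itemize}
In particular, under (A2) and (A3),
\begin{equation}\label{eq:slln}
\sum_{i\le n}\|X_i\|^2\{\|e_i\|^2-E(\|e_i\|^2\mid\F_{i-1})\}=o(t_n)\quad\text{almost surely.}
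\end{equation}

\begin{proof}[Proof of Remark~\ref{rem:C6}]
Condition (C4) bounds the conditional covariances below and the $r$th moments above. Hence, for some random integer $L$, we have $E(e_ie_i\T1_{\{\|e_i\|\le L\}}\mid\F_{i-1})\succeq cI$ for all $i$. The matrix $M_n$ dominates its version truncated at $L$, whose compensator dominates $cG_n$. For every integer $L$, the law of the iterated logarithm for bounded martingale differences bounds the difference of those two by $O\{(t_n\log\log t_n)^{1/2}\}$. Under (C2) this is $o(\lambda_n)$. So $\lambda_{\min}(M_n)\ge c\lambda_n$ eventually. Also $\|M_n\|\le Ct_n$, by \eqref{eq:slln}.

Condition (C6) gives $cH_n^2/\rho(n)\preceq M_n\preceq CH_n^2/\rho(n)$. Comparing extreme eigenvalues yields $\lambda_n\ge c\rho(n)$ and $t_n\le C\rho(n)$, so the design is balanced. If $H_n/\rho(n)$ converges, then so does $M_n/\rho(n)$, because $M_n=H_n(H_nM_n^{-1}H_n)^{-1}H_n$. If the working covariance is correct, the strong law gives $M_n=H_n+o(t_n)$, and then $H_n/\rho(n)\to\Sigma$.
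\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Put $\eta=1/\omega$. For fixed $b,b'$, let $D_i=\|\Delta_i\|^2/(1+\|\Delta_i\|^2)$ and $v_i=h(X_ib')-h(X_i\beta_0)$. Then
\[
u_i=\frac{(e_i-v_i)\T\Delta_i}{1+\|\Delta_i\|^2}+\frac{D_i}2 .
\]
Conditionally on $\F_{i-1}$, it follows that
\[
Eu_i\ge D_i/2-\|v_i\|D_i^{1/2}\ge D_i/4-\|v_i\|^2,\qquad Eu_i^2\le3(K+1)D_i+3\|v_i\|^2 .
\]
Since $e^{-\psi(x)}\le1-x+x^2/2$, for large $\omega$ we obtain
\[
E\{e^{-\psi(\eta u_i)}\mid\F_{i-1}\}\le\exp(-\eta D_i/8+2\eta\|v_i\|^2).
\]
Write $\mathcal D_n(b,b')=\sum_{i\le n}D_i$ and $B_n(b')=\sum_{i\le n}\|v_i\|^2$. Apply the maximal inequality for nonnegative supermartingales and sum over pairs. With probability at least $1-e^{-\omega}$, for all $n,b,b'$,
\begin{equation}\label{eq:tests}
T_n(b,b')\ge\frac\eta8\mathcal D_n(b,b')-2\eta B_n(b')-\operatorname{pen}(b)-\operatorname{pen}(b')-\omega .
\end{equation}

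Work on this event and fix $n$. Round $\beta_0$ to the grid of mesh $1/\lceil(1+t_n)^{1/2}\rceil$, obtaining $b^*\in\mathcal B$. Then $\|b^*-\beta_0\|^2\le s/(1+t_n)$, $B_n(b^*)\le C$ and $\operatorname{pen}(b^*)\le C\ell_n$. Put $L=2\eta B_n(b^*)+2\operatorname{pen}(b^*)+\omega$. By \eqref{eq:tests} and the antisymmetry of $T_n$,
\[
\operatorname{crit}_n(b^*)\le L,\qquad \operatorname{crit}_n(\tilde\beta_n)\ge\frac\eta8\mathcal D_n(\tilde\beta_n,b^*)-L .
\]
Therefore $\mathcal D_n(\tilde\beta_n,b^*)\le8\omega(2L+1)\le C\omega^2\ell_n$.

By (A1), $h$ is a diffeomorphism onto an open set. For compact $\mathcal T$, its inverse has bounded derivative on a closed neighbourhood of $h(\mathcal T)$. Hence $\|h(t)-h(t')\|\ge c\min(\|t-t'\|,1)$ for all $t\in\R^m$ and $t'\in\mathcal T$. The vector $u=\tilde\beta_n-b^*$ has at most $2s$ nonzero entries, so $\|X_iu\|\le C\|u\|$. Consequently
\[
\mathcal D_n(\tilde\beta_n,b^*)\ge c\sum_{i\le n}\min(\|X_iu\|^2,1)\ge c\lambda_{n,s}\min(\|u\|^2,1).
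\]
Thus $\min(\|u\|^2,1)\le C\varepsilon_n^2/\omega$. Also $\|b^*-\beta_0\|^2\le s\varepsilon_n^2/\omega^3$. If $\varepsilon_n\le1$ and $\omega$ is large, both $\|u\|$ and $\|b^*-\beta_0\|$ are at most $\varepsilon_n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (A3), $\varepsilon_n\to0$, so $N$ is finite. We begin with \eqref{eq:unif}.

\medskip\noindent\emph{1. Negligible terms.}
Take any sequence $d\to0$ and, for each $d$, any law in the class. Choose integers $n_d\to\infty$ with $\pr(n_d<N_1<\infty)\to0$. Let $\mathcal E\in\F_\tau$ be the event that $\tau<\infty$, $\|\tilde\beta-\beta_0\|\le\theta$ and Step~2 is entered. On $\mathcal E$ we have $\hat S=S$. Off $\mathcal E$, for the purposes of this proof, take all weighted sums to be zero and put $\Omega=d^2I_{p_0}/a^2$.

Let $\zeta=\min(N_1,n_d,\sup\{n:t_n\le\omega d^{-2}\})$. This is a stopping time, because $t_n$ is predictable. In parts 1--3, sums and maxima run over $\tau<i\le\zeta$ unless indicated.

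Put $\bar W_i=\Omega^{-1/2}W_i$. Since $q(F)\ge c\lambda_{\max}(F^{-1})$, we have $\|\Omega\|\le Cd^2$. The checks in Step~1 and the bound $\kappa_i\le\mu$ then give $\|\bar W_i\|\le C\omega^{3/2}d\|X_i\|$. Hence
\begin{equation}\label{eq:lyap}
\sum\|\bar W_i\|^2\le C\omega^4,\qquad \sum\|\bar W_i\|^r\le C\omega^4(\omega^{3/2}d)^{r-2}\to0 .
\end{equation}
On $\mathcal E$, Taylor's theorem gives $\|\hat e_i-e_i\|\le C\theta$ and $\|z_i-U_i\beta_{0S}-e_i\|\le C\theta^2\|X_i\|^2$. Therefore
\begin{equation}\label{eq:bias}
\Bigl\|\sum\bar W_i(z_i-U_i\beta_{0S}-e_i)\Bigr\|\le C\omega^{5/2}\theta^2/d\to0 .
\end{equation}
Replacing $\hat e_i$ by $e_i$ changes $Q_\zeta$ by $O_p(\omega^4\theta)$. By \eqref{eq:lyap} and the von Bahr--Esseen inequality with exponent $r/2$,
\begin{equation}\label{eq:qv}
Q_\zeta=\sum\bar W_iE(e_ie_i\T\mid\F_{i-1})\bar W_i\T+o_p(1),\qquad \max\|\bar W_i\hat e_i\|=o_p(1).
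\end{equation}

\noindent\emph{2. The budget is respected.}
We show that $\lambda_{\max}(Q_\zeta)\le1+o_p(1)$. For $\tau\le n<\sigma$ we have $\delta_n>g_n/2>0$, which settles the case $\zeta<\sigma$. Suppose $\sigma\le\zeta$. The jump of $g_n$ at $\sigma$ is $O(\omega d^2)$, and that of $Q_n$ is $o_p(1)$. So
\[
\lambda_{\max}(Q_\sigma)\le1-\max(g_\sigma,0)/2+o_p(1).
\]
If $\zeta>\sigma$, put $b_i=\gamma/\mu+w_i$, so that $b_i\ge c/(\omega d^2)$. We have $E\sum\|U_i\T\hat e_i\|^r\le C\omega d^{-2}$. Thus the largest increment of $b_i$ is $O_p\{(\omega d^{-2})^{2/r}\}$, and $\max_{\sigma<i\le\zeta} b_i/b_{i-1}=1+o_p(1)$. It follows that
\[
\tr(Q_\zeta-Q_\sigma)\le\frac{\gamma^2}{\mu}\sum_{\sigma<i\le\zeta}\frac{b_i-b_{i-1}}{b_{i-1}^2}
\le\{1+o_p(1)\}\frac{\gamma^2}{\mu b_\sigma}=\frac{g_\sigma}2+o_p(1).
\]
Adding the two bounds proves the claim.

\medskip\noindent\emph{3. Coverage.}
Let
\[
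T=\sum\bar W_i(z_i-U_i\beta_{0S})+(I-Q_\zeta)_+^{1/2}Z .
\]
Write $Z$ as a sum of $n_d$ independent $N(0,I/n_d)$ vectors, revealed one at a time after $\zeta$. By \eqref{eq:bias}, $T$ is then the sum of a martingale difference array, up to $o(1)$. By \eqref{eq:qv} and part~2, its conditional covariances sum to
\[
Q_\zeta+(I-Q_\zeta)_++o_p(1)=I+o_p(1).
\]
Together with \eqref{eq:lyap}, this shows that $T\to N(0,I)$ in distribution.

The same argument applies after conditioning on any $\F_\tau$-events whose probabilities are bounded below. So $T$ is asymptotically independent of the bounded matrix $\Omega/d^2$. For every positive semidefinite $B$ we have $\pr(\|B^{1/2}Z\|=1)=0$. Passing to subsequences along which $\Omega/d^2$ converges in distribution, and using the calibration of $\Omega$, we get
\[
\pr(\|\Omega^{1/2}T\|>d)\to\alpha .
\]
Now work on the event of Lemma~\ref{lem:pilot}, whose probability tends to one. If $N_1\le n_d$, then $\beta_0\notin R_N$ exactly when $\|\Omega^{1/2}T\|>d$. If $N_1=\infty$ and $N_2<\infty$, then $\beta_0\in R_N$. Hence
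\begin{equation}\label{eq:two}
\alpha-\pr(N_1=\infty)-o(1)\le\pr(N<\infty,\ \beta_0\notin R_N)\le\alpha+o(1),
\end{equation}
which proves \eqref{eq:unif}.

\medskip\noindent\emph{4. A fixed law.}
Assume (A1)--(A3). Replace $(X_i,e_i)$ by $(0,0)$ from the first $i$ at which $\|X_i\|$ or $E(\|e_i\|^r\mid\F_{i-1})$ exceeds $K$. This change is predictable. For large $K$ and small $d$, the new law belongs to the class in \eqref{eq:unif}. The two processes agree with probability tending to one as $K\to\infty$. Thus \eqref{eq:two} holds for the original law, which gives the first assertion of (ii).

The sequence $\{\tilde\beta_n\}$ depends on $d$ only through the integer $\omega$, and $\sum_\omega e^{-\omega}<\infty$. By the same localization and the Borel--Cantelli lemma, the event of Lemma~\ref{lem:pilot} holds for all small $d$, almost surely. This gives (iii), and (iv) follows by bounded convergence. The rest of the proof is pathwise.

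\medskip\noindent\emph{5. Step 2 on a balanced design.}
We have $t_\tau\ge\theta^{-2}\to\infty$. Since $\varepsilon_{\tau-1}>\theta$, balance gives $t_\tau/\log t_\tau=O(\omega^3\theta^{-2})$. Hence
\[
t_\tau=O\{\omega^3d^{-2}/\log(1/d)\}=o(d^{-2}).
\]
By continuity and \eqref{eq:slln}, uniformly in $n\ge\tau$,
\begin{equation}\label{eq:plug}
H_n(\tilde\beta)=H_n+o(t_n),\qquad M_n(\tilde\beta)=M_n+o(t_n).
\end{equation}
So the eigenvalues of $\hat H$ and $\hat M$ are of exact order $t_\tau$. The singular values of $\Omega$ and $P$ are of exact order $d^2$, and Step~2 is entered for small $d$. For $\tau<n\le\sigma$,
\begin{equation}\label{eq:JQ}
J_n=P\{H_n(\tilde\beta)-\hat H\}_{\cdot S},\qquad
Q_n=\Omega^{-1/2}P\{M_n(\tilde\beta)-\hat M\}P\T\Omega^{-1/2}.
\end{equation}
In particular $Q_n\succeq\{cd^2t_n-o(1)\}I$. Because $Q_n\preceq I$ for $n<\sigma$, it follows that $t_\sigma=O(d^{-2})$.

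\medskip\noindent\emph{6. Step 3 on a balanced design.}
Suppose $g_\sigma>0$, and put $v_n=t_n-t_\sigma$. Let $u=u(d)$ satisfy $\gamma d^{-2}\le u=O(d^{-2})$ and
\begin{equation}\label{eq:window}
w_n\le C(u+v_n),\qquad G_n-G_\sigma\succeq c(v_n-u)I\qquad(n>\sigma).
\end{equation}
We claim that $N_1<\infty$ for small $d$, and that $t_{N_1}-t_\sigma=O(u)$.

The first bound gives $\kappa_i\ge c\gamma/(u+v_i)$. Since $u\ge d^{-2}/\omega$, the increments of $v_i$ are eventually at most $u$. The second bound therefore gives $\sum_{i>\sigma,\,v_i\le v}U_i\T U_i\succeq c(v-2u)_+I$. Using $1/(u+v_i)\ge\int_{v_i}^{v_n}(u+v)^{-2}dv$, we obtain, for $v_n\ge u$,
\[
\sum_{\sigma<i\le n}\kappa_iU_i\T U_i\succeq c\gamma\int_0^{v_n}\frac{(v-2u)_+}{(u+v)^2}\,dv\;I\succeq c\gamma\{\log(v_n/u)-3\}I .
\]
By the choice of $O$, we have $J_n=O\{(J_\sigma\T J_\sigma)^{1/2}+\sum_{\sigma<i\le n}\kappa_iU_i\T U_i\}$. Hence
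\[
s_{\min}(J_n)\ge1-2\gamma+c\gamma\{\log(v_n/u)-3\}.
\]
This is at least $1$ once $v_n\ge e^{3+2/c}u$. At the first such time $t_n=O(d^{-2})$, which is eventually below $\omega d^{-2}$. The claim follows.

By \eqref{eq:slln}, $w_n\le Cv_n+o(d^{-2})$ uniformly in $n>\sigma$. By balance, $G_n-G_\sigma\succeq(ct_n-t_\sigma)I$. So \eqref{eq:window} holds with $u$ a large multiple of $d^{-2}$. Thus, whether or not Step~3 is needed, $N=N_1$ for small $d$ and $t_N=O(d^{-2})$. With \eqref{eq:two}, this completes (ii).

\medskip\noindent\emph{7. Stable designs.}
Put $x_n=d^2\rho(n)/q(\Sigma_{SS})$. By \eqref{eq:plug},
\[
\Omega/d^2\to(\Sigma_{SS})^{-1}/q(\Sigma_{SS}),\qquad \hat H_{S\cdot}\hat M^{-1}\to H_{S\cdot}M^{-1}.
\]
Then \eqref{eq:JQ} gives $J_\sigma=x_\sigma I+o(1)$ and $Q_\sigma=x_\sigma I+o(1)$. So both $g_\sigma$ and $\delta_\sigma$ equal $1-x_\sigma+o(1)$. If $g_\sigma\le0$, then $g_\sigma=o(1)$, because $g_{\sigma-1}>0$ and the jump is small. If $g_\sigma>0$, then $g_\sigma+o(1)=\delta_\sigma\le g_\sigma/2$, and again $g_\sigma=o(1)$. Thus $x_\sigma\to1$ and $\gamma\to0$.

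Stability also gives $H_n=(\tr H_n/\tr H)H+o(t_n)$, and $\tr H_n-\tr H_\sigma$ is of exact order $v_n$. Uniformly in $n>\sigma$, therefore,
\[
G_n-G_\sigma\succeq c(H_n-H_\sigma)\succeq\{cv_n-o(d^{-2})\}I .
\]
So \eqref{eq:window} holds for some $u=o(d^{-2})$ with $u\ge\gamma d^{-2}$. By part~6, $t_N-t_\sigma=o(d^{-2})$. Since $\rho(n)\sim\tr H_n/\tr H$, we conclude that $x_N\to1$.

Finally, $q(\Sigma_{SS})\le a^2\lambda_{\max}\{(\Sigma_{SS})^{-1}\}$, with equality only when $\Sigma_{SS}$ is a multiple of $I$. The block inverse formula gives $(\Sigma_{SS})^{-1}\preceq(\Sigma^{-1})_{SS}\preceq\nu I$. Hence $q(\Sigma_{SS})\le a^2\nu$. Equality forces these three matrices to coincide, and then $\Sigma_{SS^c}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Apply Hoeffding's inequality to the entries of $G_{n_1}/n_1$, with tolerance $1/(4sK)$. This gives $\lambda_{n_1,s}\ge n_1/(2K)$, except with probability $2p^2e^{-cn_1}$. Apply Lemma~\ref{lem:pilot} once to all columns and once to the columns in $S$. Outside a further event of probability $2e^{-\omega}$, we have $\varepsilon_{n_1}\to0$, $\hat S=S$ for small $d$, and
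\[
\|\check\beta-\beta_{0S}\|^2\le C\omega^3(\log n_1)/n_1=o(d).
\]
In stage (b), the average of $e_ie_i\T$ at each candidate is within $1/\omega$ of $V_0$, except with total probability $O(\omega^{1+r/2}d^{r/2-1})$. This follows from the von Bahr--Esseen inequality. Let $\mathcal E$ be the event that none of these exceptions occurs. Then $\pr(\mathcal E^c)=o(1/\omega)$. The estimates below are uniform on $\mathcal E$.

At every chosen candidate, $\hat V=V_0+o(1)$. The matrices $A\T V_0^{-1}A$ are uniformly positive definite. So $\hat F(\xi)$ lies between $\{1-o(1)\}F(\xi)$ and $\{1+o(1)\}F(\xi)$ for all designs on these candidates. Their covering radius in $\mathcal Y$ tends to zero. Moving the mass of an optimal design to the nearest candidates shows that $\hat q\to q^*$. Hence $d^2N=q^*+o(1)$ on $\mathcal E$. Since $d^2N\le\omega+o(1)$ always, $E|d^2N-q^*|\to0$. The assertions about $\hat S$ follow because $|\hat S|\le s$.

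In stage (c), put $U_i=A(X_{i,S}\check\beta)X_{i,S}$ and $\mathcal I=\sum U_i\T\hat V_i^{-1}U_i$. Then $d^2\mathcal I=\hat q\hat F(\hat\xi)+o(1)$. The matrix $\hat q\hat F(\hat\xi)$ is bounded and has $q$-value $1$, so its eigenvalues are also bounded below. The scoring step satisfies
\[
\hat\beta-\beta_{0S}=\mathcal I^{-1}\sum U_i\T\hat V_i^{-1}e_i+O(\|\check\beta-\beta_{0S}\|^2),
\]
and the remainder is $o(d)$. Condition on stages (a) and (b), and divide the first term by $d$. Its conditional covariances sum to $\{\hat q\hat F(\hat\xi)\}^{-1}+o(1)$. Its conditional $r$th moments sum to $O(d^{r-2})$. The central limit theorem gives $\pr(\|\hat\beta-\beta_{0S}\|\le d)\to1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We combine diffuse normal priors, as in \citet{Wo}, with averaging over the parameter, as in the theory of superefficiency \citep{Ba}. Fix a sequence $d\to0$.

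Let $\mathbb B$ be the closed unit ball, and put $\Psi(F)=\pr(Z\in F^{1/2}\mathbb B)$. This function is continuous and nondecreasing on positive semidefinite matrices. Also $\Psi(F)\ge1-\alpha$ exactly when $q(F)\le1$.

A normal law with precision matrix $F$ gives probability at most $\Psi(F)$ to any set $D$ of diameter at most $2$. To see this, take the mean to be zero and replace $D$ by its closed convex hull. Then $(D-D)/2\subset\mathbb B$. By symmetry and log-concavity, $(D-D)/2$ is at least as probable as $D$.

\medskip\noindent\emph{1. An averaged inequality.}
Let $\pi$ be uniform on a compact subset of $\Theta$ of positive measure. Put
\[
F_n(\beta)=\sum_{i\le n}X_{i,S}\T A(X_{i,S}\beta)\T V_0(X_i)^{-1}A(X_{i,S}\beta)X_{i,S},\qquad
\mathcal E_L=\{N<\infty,\ d^2t_N\le L\}.
\]
We show that
\begin{equation}\label{eq:bayes}
\liminf\int\Bigl(E_\beta\bigl[\Psi\{d^2F_N(\beta)\};\mathcal E_L\bigr]+\pr_\beta(\mathcal E_L^c)\Bigr)d\pi(\beta)\ge1-\alpha .
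\end{equation}

Draw $b\sim\pi$ and $u\sim N(0,vI)$ independently, and set $\beta=b+du$. The law of $\beta$ tends to $\pi$ in total variation. By Fatou's lemma, the overall coverage is at least $1-\alpha-o(1)$.

Run the experiment until $N$, or until the next subject would make $d^2t_n>L$. Compare it with the experiment in which the mean of $y_i$ is replaced by
\[
h(X_{i,S}b)+dA(X_{i,S}b)X_{i,S}u .
\]
Given $(b,u)$, their Kullback--Leibler divergence is at most $C_{b,u}d^4E\sum\|X_i\|^4=O(d^2)$. By Pinsker's inequality and dominated convergence, the total variation distance between the two joint laws tends to zero.

In the linearized experiment, the factors of the likelihood due to recruitment and stopping do not involve $u$. On $\mathcal E_L$, the law of $u$ given $b$ and the data is thus normal with precision $d^2F_N(b)+I/v$. The set $(R-b)/d$ has diameter at most $2$. Returning to the original experiment, we obtain
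\[
\pr(\beta\in R,\ \mathcal E_L)\le E\bigl[\Psi\{d^2F_N(b)+I/v\};\mathcal E_L\bigr]+o(1).
\]
On $\mathcal E_L$, the matrix $d^2F_N(b)$ is bounded and differs from $d^2F_N(\beta)$ by $o_p(1)$. Make this replacement, replace the law of $\beta$ by $\pi$, and let $v\to\infty$. This proves \eqref{eq:bayes}.

\medskip\noindent\emph{2. Parts (i) and (ii).}
For almost every $\beta$, there are no $\epsilon,L>0$ such that
\begin{equation}\label{eq:excluded}
\pr_\beta\bigl[\mathcal E_L,\ \Psi\{d^2F_N(\beta)\}\le1-\alpha-\epsilon\bigr]\to1 .
\end{equation}
Otherwise one rational pair $(\epsilon,L)$ would serve on a compact set of positive measure, contradicting \eqref{eq:bayes}.

Let $g(x)=\max_\xi\Psi\{xF(\xi)\}$, which depends on $\beta$. It is strictly increasing, and $g(q^*)=1-\alpha$. Taking $\xi$ to be the empirical design shows that $\Psi(d^2F_N)\le g(d^2N)$. Also $t_N\le CN$. A limit of $d^2N$ below $q^*$ would therefore imply \eqref{eq:excluded}, which proves (i).

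In (ii), we have $F_n=(H_n)_{SS}$ and $M=H=\Sigma$. If $d^2\rho(N)\to x$ in probability, then $d^2H_N\to x\Sigma$ in probability. If $x<q(\Sigma_{SS})$, this again implies \eqref{eq:excluded}.

\medskip\noindent\emph{3. Part (iii).}
Let $\Phi$ be the standard normal distribution function. The inequality of \citet{Eh} says that $\Phi^{-1}\{\pr(Z\in D)\}$ is concave under Minkowski combinations of convex sets $D$. The support function $(u\T Fu)^{1/2}$ of $F^{1/2}\mathbb B$ is concave in $F$. So $\Phi^{-1}\circ\Psi$ is concave. Mixing designs shows that $\Phi^{-1}\circ g$ is concave too. Hence $g$ is concave on the interval where $g\ge1/2$.

The hypothesis forces $\alpha<1/2$. Let $k>0$ be the left derivative of $g$ at $q^*$. Let $F^*$ be an optimal information matrix and put $D=(q^*F^*)^{1/2}\mathbb B$. We have $g(x)\ge\Psi(xF^*)$, with equality at $q^*$. Therefore
\begin{align*}
kq^*\le x\frac{\partial}{\partial x}\Psi(xF^*)\Big|_{x=q^*}
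&=\tfrac12E(\|Z\|^2-p_0;\ Z\notin D)\\
&\le\tfrac12E(\|Z\|^2-p_0;\ \|Z\|^2>a^2)=a^2f(a^2)\le\tfrac12-\alpha .
\end{align*}
The middle inequality holds because both events have probability $\alpha$. The line $1-\alpha+k(x-q^*)$ is thus at least $1/2$ on $[0,\infty)$. It dominates $g$ where $g\ge1/2$, by concavity, and so it dominates $g$ everywhere. It follows that
\[
E_\beta\{\Psi(d^2F_N);\mathcal E_L\}\le1-\alpha+k(d^2E_\beta N-q^*).
\]

Suppose (iii) fails on a set that is not null. Then, for some $\epsilon>0$, there is a compact set of positive measure on which $k\ge\epsilon$, $q^*\le1/\epsilon$, and $d^2E_\beta N\le q^*-\epsilon$ for all $d<\epsilon$ in our sequence. On this set, Markov's inequality bounds the integrand of \eqref{eq:bayes} by $1-\alpha-\epsilon^2+C/(\epsilon L)$. For large $L$ this is a contradiction.
\end{proof}

\end{document}
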